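# A Semidefinite Hierarchy for Exact Reachability Verification of Stochastic Discrete-time Systems with Bounded Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the equation-relaxation conditions of Xue [15] for lower-bounding reachability probabilities can be improved. The converse theorems known for these conditions need a margin between the threshold and the true probability. We ask which conditions certify the exact probability from a given initial state. We consider every condition that is sound for all Borel systems and, outside the target, imposes linear matrix inequalities on finitely many bounded functions and their one-step expectations. An inequality of size $s$ contributes $s-1$ to the *level* of the condition. We make an absolute continuity assumption, which holds for additive noise with a positive density and cannot be dropped. Under it, some condition of level $d$ is exact if and only if Xue's two-function condition is exact after $v$ is replaced by $\max(v,0)^{2^d}$ in one inequality. In this setting Xue's condition is therefore optimal among linear conditions, and each $2\times2$ matrix inequality is worth exactly one squaring. Scalar systems show that the hierarchy is strict. We also find the least level for every linear system with nondegenerate Gaussian noise and a bounded target of positive volume. For the Gaussian random walk it is 0 in dimension at least five, 1 in dimension four and 2 in dimension three, and no level suffices in lower dimensions.

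## 1 Introduction

Barrier certificates reduce a statement about the trajectories of a stochastic system to inequalities about a single step [11]. For upper bounds on a reachability probability nothing is lost in this reduction, since the probability itself is a certificate. Lower bounds are harder, because the certificate must also account for trajectories that avoid the target forever.

Xue [15], building on [18], handles such trajectories with a bounded auxiliary function $w$. Outside the target, $v$ must be a submartingale, and the expected increment of $w$ must be at least $v$. This condition is linear in $(v,w)$, and [15] shows that it improves on an earlier condition of [1]. It was later proved to certify every threshold strictly below the true probability [16, 19]. When arbitrary bounded functions are allowed, the only threshold left is the true probability. One might hope to reach it with more auxiliary functions, $k$-induction, or nonlinear convex constraints.

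We determine what these extensions achieve when the constraints are linear or semidefinite. We work with bounded certificates, a single initial state, and an absolute continuity assumption (Assumption 1). First, we prove that every semidefinite condition that certifies the exact probability can be replaced by a power version of Xue's condition (Theorem 1). The exponent depends only on the sizes of the matrix inequalities, and it equals one for linear conditions. If the sizes are too small, the certificates of a fixed convex condition must grow without bound as the margin shrinks (Corollary 1). Second, we compute the required level for a family of scalar systems and for linear systems with nondegenerate Gaussian noise (Propositions 5 and 6).

### Related Work

Lower bounds on reachability probabilities have been obtained from discounted submartingales [14], $k$-inductive barrier certificates [1], equation relaxations [15, 18] and uniqueness of fixed points [7]. Several conditions are compared in [4]. Converse results are known for a single initial state [16], for compact initial sets [19] and for continuous certificates [17]. All three assume a strict margin. Majumdar and Sathiyanarayana [9] show that one rule based on stochastic invariants can fail at the exact probability, and they obtain completeness with an infinite family of certificates. These works analyse particular rules. Our lower bounds apply to all conditions of a given level, whatever their coefficients and number of functions.

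Kordabad et al. [6] classify almost-sure reachability of linear systems by their spectrum. The use of Gramian determinants to decide recurrence is classical; see [20]. So is the role of dimension five in strong transience; see [12]. Our contribution is to connect such properties with the size of a verification condition.

Our error bound refines the facial reduction argument of Borwein and Wolkowicz [3] and Sturm [13]. That linear inequalities cost no reduction steps is known [8]. Representing powers by repeated squaring is standard [2], as is extracting a ranking function by Farkas' lemma [10].

Section 2 states the problem and recalls Xue's condition. Section 3 proves the characterization, Section 4 applies it, and Section 5 concludes.

## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$, $u_+=\max(u,0)$ and $a\wedge b=\min(a,b)$. The notation $M\succeq0$ means that $M$ is positive semidefinite, and $\ll$ denotes absolute continuity. All functions on the state space are Borel. The positive constants $c,C$ may change from line to line.

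### 2.1 Problem Statement

Consider the system
$$x(l+1)=f(x(l),\theta(l)),\qquad l\in\mathbb N. \tag{1}$$
Here $\mathcal X\subseteq\mathbb R^n$ is Borel, the $\theta(l)\in\Theta$ are i.i.d. random vectors, and $f:\mathcal X\times\Theta\to\mathcal X$ is Borel. Thus $\mathcal X$ is invariant, as in [15]. Fix a Borel target $\mathcal X_r\subseteq\mathcal X$ and an initial state $x_0\in\mathcal X\setminus\mathcal X_r$.

Let $\phi_l$ be the state at time $l$, and let $\mathbb P_x,\mathbb E_x$ refer to $\phi_0=x$. Put $Pg(x)=\mathbb E_x[g(\phi_1)]$ and $\tau=\inf\{l\in\mathbb N:\phi_l\in\mathcal X_r\}$. For $q\ge1$ define
$$h(x)=\mathbb P_x(\tau<\infty),\qquad G_q(x)=\mathbb E_x\sum_{l<\tau}h(\phi_l)^q .$$
Outside the target, $h=Ph$ and $G_q=h^q+PG_q$. Note that $G_1(x)=\mathbb E_x[\tau;\tau<\infty]$.

Let $\mu_l(B)=\mathbb P_{x_0}(\phi_l\in B,\ \tau>l)$. We call $G_q$ *bounded along trajectories* if there is $M<\infty$ such that $G_q\le M$ holds $\mu_l$-almost everywhere for every $l\in\mathbb N$.

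**Assumption 1.** For some $l\in\mathbb N$, either $\mu_{l+1}\ll\mu_l$ or $\mu_l\ll\mu_{l+1}$.

By the Markov property, either relation persists at all later times. The assumption holds if $f(x,\theta)=g(x)+\theta$ and $\theta$ has an everywhere positive density. It also holds if the system stays at $x_0$ for one step with positive probability.

**Definition 1.** A *condition* is a triple of sets $K_0,K,K_r\subseteq\mathbb R^m\times\mathbb R^m$, for some $m$. A *certificate* for it is a bounded function $V:\mathcal X\to\mathbb R^m$ such that
$$\begin{cases}(V(x_0),PV(x_0))\in K_0,\\ (V(x),PV(x))\in K,&\forall x\in\mathcal X\setminus\mathcal X_r,\\ (V(x),PV(x))\in K_r,&\forall x\in\mathcal X_r.\end{cases}\tag{2}$$
The condition is *sound for* $\epsilon$ if the existence of a certificate implies $h(x_0)\ge\epsilon$, for every system (1) of any dimension, every target and every initial state outside the target. It is *exact* for a given problem if it has a certificate for that problem and is sound for the number $\epsilon=h(x_0)$.

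**Definition 2.** A condition has *level* $d\in\mathbb N$ if
$$K=\{z:M_1(z)\succeq0,\dots,M_J(z)\succeq0\},$$
where $M_i$ is an affine map into symmetric $s_i\times s_i$ matrices and $\sum_i(s_i-1)\le d$.

Linear inequalities have $s_i=1$ and are free. The sets $K_0$ and $K_r$ are arbitrary, and the whole condition may be tailored to the system. The matrix inequalities constrain function values at each state. They are unrelated to the semidefinite programs used to search for polynomial certificates.

Our problem is to find the least level of an exact condition. Unbounded certificates, and rules that are sound only under further structural hypotheses on the system, are outside these definitions.

For a Borel set $B$ we will use the Borel subset
$$B^*=\{x\in\mathcal X\setminus\mathcal X_r:\ \mathbb P_x(\phi_l\in B\text{ for all }l<\tau)=1\}.$$
By the Markov property, a trajectory starting in $B^*$ almost surely stays there before time $\tau$. Also, if $B$ has full $\mu_l$-measure for all $l\ge j$, then so does $B^*$.

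### 2.2 Lower Bounds Based on Equation Relaxations

**Proposition 1 (Proposition 6, [15], for invariant $\mathcal X$).** If bounded functions $v,w$ satisfy
$$\begin{cases}v(x_0)\ge\epsilon,\\ v\le Pv&\text{on }\mathcal X\setminus\mathcal X_r,\\ v\le Pw-w&\text{on }\mathcal X\setminus\mathcal X_r,\\ v\le1&\text{on }\mathcal X_r,\end{cases}\tag{3}$$
then $h(x_0)\ge\epsilon$.

Condition (3) has level 0. So does the one-function condition of [15, Proposition 9], for each value of its parameter. The $k$-inductive condition of [15, Proposition 13] also has level 0. To see this, include $P^iv$ and $P^iw$, $i<k$, among the components of $V$ and link them by linear equations in $K$ and $K_r$.

## 3 Exact Reachability Verification

For $q\ge1$, consider the following variant of (3):
$$\begin{cases}v(x_0)\ge\epsilon,\\ v\le Pv&\text{on }\mathcal X\setminus\mathcal X_r,\\ v_+^q\le Pw-w&\text{on }\mathcal X\setminus\mathcal X_r,\\ v\le1&\text{on }\mathcal X_r.\end{cases}\tag{4}$$

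**Proposition 2.** If bounded functions $v,w$ satisfy (4), then $h(x_0)\ge\epsilon$. For $q=2^d$, (4) can be written as a condition of level $d$.

**Proof.** Since $v(\phi_{l\wedge\tau})$ is a submartingale,
$$\epsilon-\mathbb P_{x_0}(\tau\le l)\le\mathbb E_{x_0}[v(\phi_l);\tau>l].\tag{5}$$
Jensen's inequality and the third constraint give
$$\sum_{l}\big(\epsilon-\mathbb P_{x_0}(\tau\le l)\big)_+^q\le\mathbb E_{x_0}\sum_{l<\tau}v_+(\phi_l)^q\le\sup w-\inf w .$$
The terms on the left therefore tend to zero, so $h(x_0)\ge\epsilon$.

For $q=2^d$, introduce bounded functions $u_0,\dots,u_d$ and replace the third constraint by
$$u_0\ge v,\quad u_0\ge0,\quad\begin{pmatrix}1&u_{i-1}\\u_{i-1}&u_i\end{pmatrix}\succeq0\ \ (1\le i\le d),\quad u_d\le Pw-w.$$
These constraints imply the original one. Conversely, the original one implies them with $u_i=v_+^{2^i}$. ∎

Our main result is that no other condition of this level does better at the exact threshold.

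**Theorem 1.** Let Assumption 1 hold, let $d\in\mathbb N$, and put $q=2^d$. The following are equivalent.

1. Some condition of level $d$ is exact.
2. Condition (4) has a bounded solution with $\epsilon=h(x_0)$.
3. $G_q$ is bounded along trajectories.

For $d=0$, these are also equivalent to the existence of a bounded solution of (3) with $\epsilon=h(x_0)$.

The proof uses two lemmas. The first shows that an exact certificate must encode $h$ linearly. Write $\bar V=(1,V)$.

**Lemma 1.** Let Assumption 1 hold and suppose that $\mu_l\neq0$ for all $l$. Let $V$ be a certificate of an exact condition with $K$ closed and convex. Then there are $j\ge1$, a subspace $L\subseteq\mathbb R^{1+m}$ and a linear functional $\ell$ on $L$ such that:

(a) $\bar V\in L$ and $h=\ell(\bar V)$ hold $\mu_l$-almost everywhere for every $l\ge j$;

(b) if $(1,y)\in L$ and $(y,y)\in K$, then $\ell(1,y)\le0$.

**Proof.** Fix any $j\ge1$. Let $\rho$ be a bounded function with
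$$\int\rho\bar V\,d\mu_j=b\,(1,y),$$
where either $b=0$, or $b=1$ and $(y,y)\in K$. We claim that
$$\int\rho h\,d\mu_j\le0.\tag{6}$$

To prove this, we build another system with a certificate. Let $m_l=\mu_l(\mathcal X)$ and $\nu_l(B)=\mathbb P_{x_0}(\phi_l\in B,\tau=l)$, so that $\mu_lP=\mu_{l+1}+\nu_{l+1}$. Choose $\eta>0$ with $\eta\sup|\rho|\le1$.

Keep all old states, transitions and values of $V$. Add non-target states $\xi_0,\dots,\xi_{j-1}$ with $V(\xi_l)=m_l^{-1}\int V\,d\mu_l$. If $b=1$, also add an absorbing non-target state $o$ with $V(o)=y$. With $\delta$ denoting a point mass, the transition law from $\xi_l$ is
$$\frac{\nu_{l+1}+m_{l+1}\delta_{\xi_{l+1}}}{m_l}\quad(l<j-1),\qquad\frac{\nu_j+(1-\eta\rho)\mu_j+\eta b\,\delta_o}{m_{j-1}}\quad(l=j-1).$$
These are probability measures. The new system has the form (1) after adding one state coordinate and one uniformly distributed disturbance.

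By the choice of $\rho$,
$$(V,PV)(\xi_l)=m_l^{-1}\int(V,PV)\,d\mu_l\qquad(0\le l<j).$$
This point lies in $K$ by convexity. For $l=0$ it equals $(V,PV)(x_0)\in K_0$. At $o$ the pair is $(y,y)\in K$. Thus $V$ is a certificate for the new system with initial state $\xi_0$. The reachability probability from $\xi_0$ is
$$\sum_{l=1}^j\nu_l(\mathcal X)+\int(1-\eta\rho)h\,d\mu_j=h(x_0)-\eta\int\rho h\,d\mu_j .$$
Soundness for the threshold $h(x_0)$ gives (6).

Now let $L_j=\{\int\rho\bar V\,d\mu_j:\rho\text{ bounded}\}$. Applying (6) with $b=0$ to $\pm\rho$ shows that
$$\ell_j\Big(\int\rho\bar V\,d\mu_j\Big)=\int\rho h\,d\mu_j$$
defines a linear functional on $L_j$. A vector is orthogonal to $L_j$ exactly when it is orthogonal to $\bar V$ almost everywhere. Hence $L_j$ is the smallest subspace containing $\bar V$ $\mu_j$-almost everywhere. Since $\rho$ is arbitrary, $h=\ell_j(\bar V)$ holds $\mu_j$-almost everywhere. The case $b=1$ of (6) gives (b) for $(L_j,\ell_j)$.

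It remains to choose $j$. If $\mu_{l+1}\ll\mu_l$, then $j=l+1$ gives (a). If $\mu_l\ll\mu_{l+1}$, then $L_j\subseteq L_{j+1}$ and $\ell_{j+1}$ extends $\ell_j$ for all $j>l$. These subspaces eventually stop growing, and any sufficiently large $j$ gives (a). ∎

The second lemma is an error bound. It separates a nonnegative linear function of the residual from a quadratic remainder. This separation gives the exponent $2^d$ in Theorem 1, with no loss at the endpoint.

**Lemma 2.** Let $E$ be a Euclidean space and $\mathcal C=\{z\in E:M_i(z)\succeq0,\ 1\le i\le J\}$, where the $M_i$ are linear and their sizes satisfy $\sum_i(s_i-1)\le d$. Let $D$ be a linear map from $E$ to a Euclidean space. Let $\ell$ be a linear functional that is nonnegative on $\mathcal C$ and vanishes on $\mathcal C\cap\ker D$.

Then there is a vector $\lambda$ with $\lambda^\top Dz\ge0$ on $\mathcal C$ such that, on each bounded subset of $\mathcal C$,
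$$\ell(z)^{2^d}\le C\big(\lambda^\top Dz+|Dz|^2\big).\tag{7}$$
If $d=0$, one can arrange that $\ell(z)\le\lambda^\top Dz$ on $\mathcal C$.

The proof is given in the Appendix.

**Proof of Theorem 1.** Proposition 2 gives $2\Rightarrow1$.

For $3\Rightarrow2$, let $M$ bound $G_q$ along trajectories and put $S=\{G_q\le M\}^*$. Then $x_0\in S$. Define $(v,w)=(h,-G_q)$ on $S\cup\mathcal X_r$ and $(v,w)=(0,-M)$ elsewhere. On $S$, the two one-step constraints of (4) hold with equality. At the other non-target states they hold because $v\ge0$ and $w\ge-M$ everywhere.

We now prove $1\Rightarrow3$. If $\mu_j=0$ for some $j$, then $G_q\le j$ along trajectories. Otherwise let $V$ be a certificate and take $j,L,\ell$ from Lemma 1. Put
$$S=\{x:\bar V(x)\in L,\ h(x)=\ell(\bar V(x))\}^* .$$
This set has full $\mu_l$-measure for $l\ge j$. It suffices to bound $G_q$ on $S$, because the inequality $G_q\le1+PG_q$ then covers the times before $j$.

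*Step 1: the error bound.* Let $E=\{(t,y,y'):(t,y)\in L,\ y'\in\mathbb R^m\}$ and $D(t,y,y')=y'-y$. Define $\mathcal C$ by the inequalities $0\le\ell(t,y)\le t$ together with the matrix inequalities of $K$, whose constant terms are multiplied by $t$.

The functional $\ell$ vanishes on $\mathcal C\cap\ker D$. For $t=0$ this is immediate, and for $t>0$ it follows from Lemma 1(b). Take $\lambda$ from Lemma 2 and put $a=\lambda^\top(PV-V)$. On $S$ we have $(1,V,PV)\in\mathcal C$, so $a\ge0$ there. Telescoping gives
$$\mathbb E_x\sum_{l<\tau}a(\phi_l)\le2\sup|\lambda^\top V|,\qquad x\in S.\tag{8}$$
If $d=0$, then $h\le a$ on $S$, and we are done. Assume from now on that $q\ge2$.

*Step 2: one round.* Fix $x\in S$ with $h(x)>0$. Let
$$\sigma=\tau\wedge\inf\{l\ge1:h(\phi_l)\notin(h(x)/2,\,2h(x))\}.$$
For an integer $T\ge1$, set
$$N=\mathbb E_x[\sigma\wedge T],\quad A=\mathbb E_x\sum_{l<\sigma\wedge T}a(\phi_l),\quad z=\frac1N\,\mathbb E_x\sum_{l<\sigma\wedge T}(1,V,PV)(\phi_l).$$
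The point $z$ lies in a bounded subset of $\mathcal C$ that does not depend on $x$ or $T$. Moreover,
$$\ell(z)\ge h(x)/2,\qquad\lambda^\top Dz=A/N,\qquad|Dz|\le2\sup|V|/N .$$
The last bound holds because $N\,Dz=\mathbb E_xV(\phi_{\sigma\wedge T})-V(x)$.

By (7), $Nh(x)^q\le C(A+1/N)$. If $N\ge1/h(x)$, then $1/N\le h(x)$. If $N<1/h(x)$, then $Nh(x)^q\le h(x)$ directly, since $q\ge2$. In both cases,
$$Nh(x)^q\le C(A+h(x)).$$
Let $T\to\infty$. By (8), $\mathbb E_x\sigma<\infty$. Since $h(\phi_l)\le2h(x)$ for $l<\sigma$, we obtain
$$\mathbb E_x\sum_{l<\sigma}h(\phi_l)^q\le C\Big(\mathbb E_x\sum_{l<\sigma}a(\phi_l)+h(x)\Big),\tag{9}$$
with $C$ independent of $x$.

*Step 3: summing the rounds.* Let $R=h(\phi_\sigma)/h(x)$. Optional stopping gives $\mathbb E_xR=1$, and hence
$$1-\mathbb E_x\sqrt R=\tfrac12\,\mathbb E_x(\sqrt R-1)^2 .$$
On $\{\sigma<\tau\}$ we have $R\le1/2$ or $R\ge2$, so $(\sqrt R-1)^2\ge1/12$. It follows that
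$$h(x)\le\sqrt{h(x)}\le\mathbb P_x(\sigma=\tau)+24\Big(\sqrt{h(x)}-\mathbb E_x\sqrt{h(\phi_\sigma)}\Big).\tag{10}$$

Start a new round at $\phi_\sigma$, and continue until the target or a zero of $h$ is reached. After a zero of $h$ is reached, $h$ stays zero almost surely. Thus the rounds cover every time that contributes to $G_q$.

By the strong Markov property, (9) and (10) apply to each round. Sum them over the first $I$ rounds. The terms containing $a$ are bounded by (8), at most one round ends at $\tau$, and the square roots telescope. Letting $I\to\infty$ gives
$$G_q(x)\le C\big(2\sup|\lambda^\top V|+25\big).$$
Since $G_q=0$ where $h=0$, this proves statement 3.

Finally, (4) with $q=1$ implies (3), and (3) is a sound condition of level 0. This proves the last assertion. ∎

The theorem also restricts approximate verification.

**Corollary 1.** Let Assumption 1 hold, and suppose that $G_{2^d}$ is not bounded along trajectories. Fix $K$ of level $d$ and a closed convex $K_r$. Suppose that, for every $\epsilon$, these sets and the initial constraint $V_1(x_0)\ge\epsilon$ form a condition sound for $\epsilon$. Then any certificates $V^{(i)}$ for thresholds $\epsilon_i\to h(x_0)$ satisfy $\sup|V^{(i)}|\to\infty$.

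The proof is given in the Appendix.

**Remark 1.** Assumption 1 cannot be removed from Theorem 1. Without it, a linear condition can exploit a deterministic clock.

**Proposition 3.** There is a system on a countable state space for which a condition of level 0 is exact, although $G_q(x_0)=\infty$ for every $q\ge1$.

The construction is given in the Appendix.

## 4 Exact Verification of Scalar and Linear Systems

We first relate $G_q$ to the tail $t_N(x)=\mathbb P_x(N<\tau<\infty)$.

**Proposition 4.** Let $q\ge1$. Then $G_q(x)\ge\sum_{N}t_N(x)^q$. Conversely, if $\sup_xt_N(x)=O(N^{-\alpha})$ and $q\alpha>1$, then $G_q$ is bounded on $\mathcal X$.

**Proof.** The first claim follows from $t_N(x)=\mathbb E_x[h(\phi_N);\tau>N]$ and Jensen's inequality.

For the second, let $B_i=\{x\notin\mathcal X_r:2^{-i-1}<h(x)\le2^{-i}\}$ for $i\in\mathbb N$. Choose $N_i=O(2^{i/\alpha})$ with $\sup_xt_{N_i}(x)\le2^{-i-2}$. From any state of $B_i$, the target is reached within $N_i$ steps with probability at least $2^{-i-2}$. Hence, for $x\in B_i$,
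$$2^{-i-2}\sum_l\mathbb P_x(\phi_l\in B_i,\ l<\tau)\le\sum_l\mathbb P_x(l<\tau\le l+N_i)\le N_ih(x)\le N_i2^{-i}.$$
The expected time spent in $B_i$ before $\tau$ is therefore at most $4N_i$. Stopping at the first visit to $B_i$ extends this bound to every initial state. Thus $G_q\le\sum_i4N_i2^{-iq}<\infty$. ∎

The next family shows that each level is strictly stronger than the one before it, even on a compact interval.

**Proposition 5.** Let $p>0$, $\mathcal X=[0,1]$, $\mathcal X_r=[1/2,1]$ and $0<x_0<1/2$. Let
$$f(x,\theta)=x+\theta\,x^{1+p/2}(1-x),\tag{11}$$
with $\theta$ uniform on $[-1,1]$. An exact condition of level $d$ exists if and only if $2^d>p$.

**Proof.** Write $g(x)=x^{p/2}(1-x)$, so that $f=x(1+\theta g(x))$. The interval $[0,1]$ is invariant. If $|y-x_0|<x_0g(x_0)$, then $|y-x|<xg(x)$ for all $x$ near $x_0$. Hence $\mu_1\ll\mu_2$, and Assumption 1 holds.

The process $\phi_{l\wedge\tau}$ is a bounded martingale. It converges, and its conditional variances are almost surely summable. On $\{\tau=\infty\}$ its limit is therefore a zero of $xg(x)$ in $[0,1/2]$, namely 0. Thus $x=\mathbb E_x[\phi_\tau;\tau<\infty]$, which gives
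$$x\le h(x)\le2x .$$

Suppose that $q=2^d>p$. Choose $\gamma\in(0,1)$ with $\gamma+p\le q$. Taylor's theorem gives $(1+u)^\gamma\le1+\gamma u-cu^2$ on $[-1,1]$. For $x<1/2$ we get
$$x^\gamma-P(x^\gamma)\ge c\,x^\gamma g(x)^2\ge c\,x^{\gamma+p}\ge c\,h(x)^q .$$
Telescoping shows that $G_q$ is bounded.

For the converse, note that $g\le2^{-p/2}<1$ on $(0,1/2)$. There, Taylor's theorem gives
$$P(x^{-p})-x^{-p}\le Cx^{-p}g(x)^2\le C .$$
So $\mathbb E_{x_0}[\phi_N^{-p};\tau>N]\le x_0^{-p}+CN$. Also, $\mathbb P_{x_0}(\tau>N)\ge1-2x_0>0$. Jensen's inequality conditional on $\tau>N$ yields
$$t_N(x_0)\ge\mathbb E_{x_0}[\phi_N;\tau>N]\ge c\,(N+1)^{-1/p}.\tag{12}$$
By Proposition 4, $G_q(x_0)=\infty$ when $1\le q\le p$. Theorem 1 completes the proof. ∎

**Remark 2.** System (11) is polynomial when $p$ is an even integer. Hence no fixed level suffices for scalar polynomial systems.

For $p=2$, the functions $v=h$ and $w=192x^2$ satisfy (4) with $q=4$ and $\epsilon=h(x_0)$. In contrast, suppose that (3) holds with $\epsilon=h(x_0)-\eta$ for a small $\eta>0$. Inequality (5) still applies, and summing it gives
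$$\sup w-\inf w\ge\sum_{l<N}(t_l(x_0)-\eta).$$
By (12), taking $N$ to be a small multiple of $\eta^{-2}$ gives $\sup w-\inf w\ge c/\eta$.

We turn to linear systems. If a square matrix $A$ has an eigenvalue of modulus greater than one, put $\kappa=\infty$. Otherwise let $\kappa$ be the sum of the squared sizes of its complex Jordan blocks whose eigenvalues have modulus one.

**Proposition 6.** Let $\mathcal X=\mathbb R^n$ and $f(x,\theta)=Ax+\theta$, where $\theta\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Let $\mathcal X_r$ be bounded with positive Lebesgue measure, and let $x_0\notin\mathcal X_r$. The least level of an exact condition is as follows.

| Matrix $A$ | Least level |
|---|---|
| $5\le\kappa\le\infty$, or $A$ nilpotent | 0 |
| $\kappa=4$ | 1 |
| $\kappa=3$ | 2 |
| $\kappa\le2$ and $A$ not nilpotent | no level suffices |

The proof is given in the Appendix.

**Remark 3.** The random walk $A=I_n$ has $\kappa=n$. The double integrator $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has $\kappa=4$. For this planar system, no linear condition with bounded functions is exact, whatever its induction depth. Squaring $v_+$ once makes Xue's condition exact.

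The last row of the table depends on boundedness. For example, stable systems admit unbounded ranking functions.

## 5 Conclusion

Under Assumption 1, we characterized when a linear or semidefinite condition with bounded certificates proves the exact reachability probability from a given state. Xue's condition succeeds whenever any linear condition does. Its version with exponent $2^d$ succeeds whenever any condition of level $d$ does, and the resulting hierarchy is strict.

## Appendix

**Proof of Lemma 2.** For $z\in E$, let $r(z)$ be the least $r\ge0$ such that $M_i(z)+rI\succeq0$ for all $i$. Put $e(z)=|Dz|+r(z)$. We prove by induction on $d$ that, if $\ell\le0$ on $\mathcal C\cap\ker D$, then
$$\ell(z)_+^{2^d}\le Ce(z)\tag{13}$$
on bounded subsets of $E$. In each of the two cases below, we also derive the lemma when $\ell\ge0$ on $\mathcal C$.

Let $\mathcal P$ be the polyhedral cone defined by $Dz=0$ and the inequalities with $s_i=1$.

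*Case 1: some $z_0\in\mathcal P$ satisfies $M_i(z_0)\succ0$ whenever $s_i\ge2$.* This includes $d=0$, with $z_0=0$.

Hoffman's theorem [5] states that the distance to the solution set of a fixed feasible linear system is at most a constant times the largest constraint violation. So each $z$ lies within $Ce(z)$ of some $z'\in\mathcal P$. For a sufficiently large constant $C'$, the point $z'+C'e(z)z_0$ belongs to $\mathcal C\cap\ker D$. Therefore $\ell(z)\le C''e(z)$ on $E$. This gives (13), because $\ell$ is bounded on bounded sets.

On $\mathcal C$ we have $\ell(z)\le C''|Dz|$. Apply the minimax theorem to $\ell(z)-\lambda^\top Dz$, with $z\in\mathcal C$, $|z|\le1$ and $|\lambda|\le C''$. It gives one $\lambda$ with $\ell(z)\le\lambda^\top Dz$ throughout $\mathcal C$. When $\ell\ge0$ on $\mathcal C$, all assertions of the lemma follow.

*Case 2: there is no such $z_0$.* The image of $\mathcal P$ under $(M_i)_{s_i\ge2}$ misses the open cone of tuples of positive definite matrices. Separation gives matrices $Y_i\succeq0$, not all zero, with
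$$\sum_{s_i\ge2}\operatorname{tr}(Y_iM_i(z))\le0\qquad(z\in\mathcal P).$$
Farkas' lemma then gives scalars $Y_i\ge0$ for the indices with $s_i=1$, and a vector $\lambda$, such that
$$\sum_i\operatorname{tr}(Y_iM_i(z))=\lambda^\top Dz\qquad(z\in E).\tag{14}$$
In particular, $\lambda^\top Dz\ge0$ on $\mathcal C$.

After relabelling and an orthogonal change of basis, we may assume that $s_1\ge2$ and that $Y_1$ is diagonal with positive first entry. By (14),
$$0\le(M_1(z)+r(z)I)_{11}\le C\big(|\lambda^\top Dz|+r(z)\big).$$
Let $u(z)$ be the first row of $M_1(z)$. The $2\times2$ principal minors of $M_1(z)+r(z)I$ are nonnegative. On bounded sets it follows that
$$|u(z)|^2\le C\big(|\lambda^\top Dz|+r(z)\big).$$

Delete the first row and column of $M_1$, and replace $D$ by $(D,u)$. The new data have level $d-1$. Their cone intersected with their kernel is contained in $\mathcal C\cap\ker D$, and their residual is at most $e(z)+|u(z)|$. Squaring (13) for the new data gives
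$$\ell(z)_+^{2^d}\le C\big(e(z)^2+|\lambda^\top Dz|+r(z)\big).$$
On bounded sets this implies (13). On $\mathcal C$ we have $r=0$, so it also gives (7). ∎

**Proof of Corollary 1.** Suppose that a subsequence is uniformly bounded. Let $\pi=\sum_l2^{-l}\,\mathbb P_{x_0}(\phi_l\in\cdot)$. By weak compactness in $L^2(\pi)$ and Mazur's lemma, some convex combinations of tails of the subsequence converge $\pi$-almost everywhere. These combinations satisfy the constraints given by $K$ and $K_r$.

Let $\mathcal X'$ consist of the states from which the trajectory almost surely stays forever in the set of convergence. This Borel set contains $x_0$ and is almost surely invariant. By dominated convergence and closedness of $K,K_r$, the limit $V$ satisfies the constraints on $\mathcal X'$, with $V_1(x_0)=h(x_0)$.

Restrict the system to $\mathcal X'$, setting $f(x,\theta)=x$ on the null event of leaving it. This changes neither the measures $\mu_l$ nor the values of $G_{2^d}$ on $\mathcal X'$. The restricted problem has an exact condition of level $d$, contrary to Theorem 1. ∎

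**Proof of Proposition 3.** For a positive integer $q$, the function
$$F_q(\omega)=\sum_{l\ge0}\ \min_{0\le i\le l}(1+\cos i\omega)^q$$
is lower semicontinuous. It is infinite on the dense set of points $2\pi a/b$ with $a,b$ integers and $b$ odd. Hence it is infinite on a dense $G_\delta$ set. By Baire's theorem, we can fix $\omega$ with $\omega/\pi$ irrational and $F_q(\omega)=\infty$ for all $q$.

Let $Q$ be the $3\times3$ matrix that fixes the first coordinate and rotates the other two by $\omega$. Consider the linear condition
$$\begin{cases}V(x_0)=(1,1,0),\\ PV=QV,\quad3V_1+V_2\ge4&\text{on }\mathcal X\setminus\mathcal X_r,\\ V=0&\text{on }\mathcal X_r.\end{cases}$$
In any system, a certificate satisfies $\mathbb E_{x_0}[V(\phi_l);\tau>l]=(1,\cos l\omega,\sin l\omega)$. Therefore
$$\mathbb P_{x_0}(\tau>l)\le g_l:=(3+\cos l\omega)/4 .$$
Since $\inf_lg_l=1/2$, the condition is sound for $1/2$.

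Now take $\mathcal X=\mathbb N\cup\{-1\}$, an absorbing target $\{-1\}$, and $x_0=0$. Put $m_l=\min_{i\le l}g_i$. From state $l$, move to $l+1$ with probability $m_{l+1}/m_l$, and otherwise move to the target. Then $\mathbb P_0(\tau>l)=m_l$ and $h(0)=1/2$. The function
$$V(l)=(1,\cos l\omega,\sin l\omega)/m_l,\qquad V(-1)=0$$
is a bounded certificate, so the condition is exact. However, Proposition 4 gives
$$G_q(0)\ge\sum_l(m_l-\tfrac12)^q=4^{-q}F_q(\omega)=\infty$$
for every positive integer $q$. Monotonicity of $G_q$ in $q$ covers all $q\ge1$. ∎

**Proof of Proposition 6.** The measure $\mu_1$ is equivalent to Lebesgue measure outside the target, and $\mu_2\ll\mu_1$. Thus Theorem 1 applies.

*Step 1: visit probabilities.* For $l\ge1$, the state $\phi_l$ is Gaussian with mean $A^lx$ and covariance $\Gamma_l=\sum_{i<l}A^i\Sigma(A^i)^\top$. We claim that $\det\Gamma_l$ is of exact order $l^\kappa$ when $\kappa<\infty$, and grows at least exponentially otherwise.

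Changing basis, or replacing $\Sigma$ by $I$, changes the determinant by factors bounded above and below. It therefore suffices to consider $\sum_{i<l}J^i(J^i)^*$ for a single Jordan block $J$ of size $s$.

For a stable block, the determinant lies between 1 and a constant. For an unstable block, it is at least $|\det J|^{2(l-1)}$. For an eigenvalue of modulus one, a diagonal unitary change of basis reduces the sum to the case of eigenvalue 1. Its $(a,b)$ entry is then
$$\sum_{i<l}\ \sum_{k=\max(a,b)}^{s}\binom{i}{k-a}\binom{i}{k-b}\sim\frac{l^{2s-a-b+1}}{(s-a)!\,(s-b)!\,(2s-a-b+1)} .$$
Divide row $a$ and column $a$ by $l^{s-a+1/2}$. The result converges to the Gram matrix of the functions $u^{s-a}/(s-a)!$ in $L^2[0,1]$, which is nonsingular. The determinant is thus of order $l^{s^2}$, proving the claim.

For finite $\kappa$ and $l\ge1$, we obtain
$$\mathbb P_x(\phi_l\in\mathcal X_r)\le Cl^{-\kappa/2}\ \ (x\in\mathbb R^n),\qquad\mathbb P_x(\phi_l\in\mathcal X_r)\ge cl^{-\kappa/2}\ \ (x\in\mathcal X_r).\tag{15}$$
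The upper bound uses the maximum of the Gaussian density. For the lower bound, note that $\Gamma_l\succeq\Sigma$ and $\Gamma_l\succeq A^{l-1}\Sigma(A^{l-1})^\top$. These give
$$y^\top\Gamma_l^{-1}y\le y^\top\Sigma^{-1}y,\qquad(A^lx)^\top\Gamma_l^{-1}A^lx\le(Ax)^\top\Sigma^{-1}Ax .$$
So the exponent in the density is bounded for $x,y\in\mathcal X_r$. For $\kappa=\infty$, the upper bound in (15) holds with every finite exponent.

*Step 2: sufficient levels.* For finite $\kappa\ge3$, (15) gives $\sup_xt_N(x)=O(N^{1-\kappa/2})$. By Proposition 4, $G_4$ is bounded when $\kappa=3$, $G_2$ is bounded when $\kappa=4$, and $G_1$ is bounded when $\kappa\ge5$. The last conclusion also holds for $\kappa=\infty$.

If $A$ is nilpotent, the law of $\phi_n$ does not depend on the initial state. Then $\mathbb E_x\tau$ is bounded, and so is $G_1$.

*Step 3: the case $\kappa\le2$.* Let $\tau_i$ be the $i$-th time $l\ge1$ at which the target is visited. Put
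$$\beta=\sup_{x\in\mathcal X_r}\mathbb P_x(\tau_1<\infty)=\sup_{\mathcal X_r}Ph .$$
If $h=1$ almost everywhere, then $h\equiv1$ and the target is visited infinitely often. Otherwise $P(1-h)$ is continuous and positive. Then $\beta<1$, and the expected number of visits is finite. By (15), the first alternative holds exactly when $\kappa\le2$.

In that case $G_q(x)=\mathbb E_x\tau$ for all $q$. Suppose that $A$ is not nilpotent. Given $N$, choose $y$ with $A^Ny\ne0$, so that $A^ly\ne0$ for all $l\le N$. For large $u$, every $x$ in the unit ball around $uy$ lies outside the target and satisfies $\mathbb P_x(\tau>N)\ge1/2$. This ball has positive $\mu_1$-measure. Hence no $G_q$ is bounded along trajectories.

*Step 4: necessary levels for $\kappa\in\{3,4\}$.* Here $\beta<1$. Put $q=2/(\kappa-2)$, which is 2 or 1 respectively. It remains to prove that $G_q(x_0)=\infty$.

Let $\psi(x,y)$ be the transition density. Let $U=\{u:R\le|u|\le R+1\}$, where $R$ exceeds the diameter of $\mathcal X_r$. For $x\in\mathcal X_r$, the set $x+U$ misses the target, and $\psi(x_0,\cdot)\ge c$ on it. Moreover,
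$$\psi(x+u,y)\,\psi(x-u,y)=\psi(x,y)^2\exp\big(-(Au)^\top\Sigma^{-1}Au\big).$$
By the symmetry of $U$ and the arithmetic–geometric mean inequality, the density of $\mu_2$ at $y\notin\mathcal X_r$ is at least $c\,\psi(x,y)$, uniformly in $x\in\mathcal X_r$. Define $b_N=\sup_{x\in\mathcal X_r}\mathbb P_x(N<\tau_1<\infty)$. The Markov property now gives
$$b_N\le C\,t_{N+1}(x_0)\qquad(N\ge1).\tag{16}$$

If $N<\tau_i<\infty$, then the first $i$ return intervals are finite and one of them exceeds $N/i$. For $x\in\mathcal X_r$, (15) and the strong Markov property give
$$c\,(N+1)^{-1/q}\le\sum_{l>N}\mathbb P_x(\phi_l\in\mathcal X_r)=\sum_{i\ge1}\mathbb P_x(N<\tau_i<\infty)\le\sum_{i\ge1}i\beta^{i-1}b_{\lfloor N/i\rfloor}.$$
As a sequence in $N$, the left side is not $q$-summable. By Minkowski's inequality, the $q$-norm of the right side is at most $\|b\|_q\sum_ii^{1+1/q}\beta^{i-1}$. Hence $\|b\|_q=\infty$. By (16) and Proposition 4, $G_q(x_0)=\infty$. Theorem 1 therefore excludes level 0 when $\kappa=4$ and level 1 when $\kappa=3$. ∎
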